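\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{How Many Vertices of a Four-Dimensional\\ Polyhedron Can Be Degenerate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Runge's test for the covering of an intersection of balls by a union of balls enumerates the vertices of Voronoi-like polyhedra, and its analysis assumes that they are non-degenerate. We determine how badly this assumption can fail in dimension four. For every $\eps>0$, a polyhedron in $\R^4$ with $m$ facets and arbitrary real coefficients has $O(m^{3/2+\eps})$ degenerate vertices. Likewise, a simple $4$-polytope with $m$ facets has $O(m^{3/2+\eps})$ two-dimensional faces that are not quadrilaterals. Both exponents match a construction of Nevo, Santos and Wilson. This settles a problem of Erickson, and the quantitative form of a question of Ziegler, up to a factor $m^{o(1)}$. The main step is a bound on the number of edge-disjoint triangular faces of a $4$-polytope.
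\end{abstract}

\noindent Keywords: degenerate vertex, $4$-polytope, ball covering problem, Voronoi diagram, Ramsey's theorem, total positivity.

\smallskip
\noindent MS classification: 52B05, 52C45, 52C17, 68U05.

\section{Introduction}

\subsection{Problem description}

Let $\Pi$ be a full-dimensional polyhedron in $\R^4$ with $m$ facets. A vertex of $\Pi$ is \emph{degenerate} if it lies on more than four facets. A polytope with no such vertex is \emph{simple}. The number of vertices of $\Pi$ can be of order $m^2$, as for a product of two polygons. Such a product is simple, and all but $m$ of its $2$-faces are quadrilaterals. We show that these two features are forced, up to an error of order $m^{3/2+o(1)}$.

\begin{theorem}\label{main}
For every $\eps>0$ there is a constant $\Gamma_\eps$ with the following properties.

\noindent (A) A full-dimensional polyhedron in $\R^4$ with $m$ facets has at most $\Gamma_\eps m^{3/2+\eps}$ degenerate vertices.

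\noindent (B) A simple $4$-polytope with $m$ facets has at most $\Gamma_\eps m^{3/2+\eps}$ two-dimensional faces that are not quadrilaterals.
\end{theorem}

Both quantities can be of order $m^{3/2}$ \cite[Theorems 1.3 and 1.4]{NSW}, so the exponent is optimal. We derive Theorem \ref{main} by polarity from the next statement.

\begin{theorem}\label{triangles}
Let $A,B,C$ be disjoint sets of vertices of a convex $4$-polytope. Let $\T$ be a family of triangular faces, each with one vertex in each of these sets, no two of which share an edge. Then, for every $\eps>0$,
$$|\T|=O\big((|A|\,|B|\,|C|)^{1/2+\eps}\big),$$
with a constant that depends only on $\eps$.
\end{theorem}

\begin{remark}
No assumption is made on the size or the arithmetic nature of the coordinates. The proof is by compactness and gives no explicit value for the constants.
\end{remark}

\subsection{Proposed solution}

The guiding picture is the grid formed by the vertices of a product of two polygons. The points of $A$ play the role of rows, and those of $B\cup C$ the role of lines running across the rows. A triangle $abc$ records that the lines $b$ and $c$ are neighbours in row $a$.

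In an extremal counterexample to Theorem \ref{triangles}, no vertex of a random triangle determines the approximate position of another one. Lines that are neighbours in one row are therefore far apart in other rows, and many lines must cross. On the other hand, a rank computation shows that, in most parts of a grid, a line is crossed in only boundedly many rows.

The difficulty is that a family of about $m^{3/2}$ triangles is sparse, so that no grid is given to us. We create one from auxiliary points lying outside the polytope, and then look for scales at which the lines follow it.

\subsection{Outline}

Section \ref{sec2} contains the linear algebra of grids and the bound on crossings. Section \ref{sec3} proves Theorem \ref{triangles}. Section \ref{sec4} deduces Theorem \ref{main} and applies it to balls and to Voronoi diagrams.

\subsection{Motivation}

To decide whether an intersection of $p$ balls of $\R^n$ is covered by $q$ other balls, Runge \cite{Runge} attaches to each covering ball a polyhedron $\Pi_j\subset\R^n$ bounded by radical hyperplanes. He then maximizes a distance over $\Pi_j$ with the vertex enumeration method of Avis and Fukuda \cite{AF}. The running time of this method is proportional to the number of vertices, up to a polynomial factor, when the input is non-degenerate. The remaining cases are described in \cite{Runge} as rare in practice.

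This raises the question of how large a share of the vertices can be degenerate. In odd dimension, degenerate vertices can be as numerous as the upper bound theorem allows, up to a constant factor \cite{Erickson}. Dimension four is the first one in which the order of magnitude was unknown. It also governs power diagrams of balls in $\R^3$ \cite{Aurenhammer}.

\subsection{Bibliographical review}

The problem is due to Erickson \cite{Erickson}, who met it in his work on lower bounds for convex hull computations. In polar form, he conjectured that $4$-polytopes and polyhedral $3$-spheres with $m$ vertices cannot have $\Omega(m^2)$ non-simplicial facets (see \cite{NSW}). Joswig and Ziegler \cite{JZ} built $4$-polytopes with $\Omega(m\log m)$ such facets.

The closest work is that of Nevo, Santos and Wilson \cite{NSW}. They refuted the conjecture for spheres, so any proof of Theorem \ref{main} has to use geometry. For polytopes they left it open and obtained the lower bound $\Omega(m^{3/2})$, by carving holes in the join of two paths. The same construction answers Ziegler's question whether a simple $4$-polytope can have more than linearly many non-quadrilateral $2$-faces. We borrow from them the picture of a join as a grid. We know of no published upper bound better than the estimate $O(m^2)$ given by McMullen's theorem \cite{McMullen}.

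Our tools are Ramsey's theorem and the $\eps$-net theorem of Haussler and Welzl \cite{HW}, which we use in the manner of Clarkson and Shor \cite{CS}. We also use the fact that a positive matrix with large adjacent cross-ratios is nonsingular; see \cite{KV} for a sharp form.

\section{Grids and crossings}\label{sec2}

We work with vectors of $\R^5$, any five of which are linearly independent. We write $[x_1x_2x_3x_4x_5]$ for the determinant. Pairs and triples taken from a sequence are always listed in increasing order. A \emph{wall} of a sequence is a pair of consecutive terms.

\subsection{Joined sequences}

A sequence $U$ of \emph{rows} and a sequence $P$ of \emph{columns} are \emph{joined} if
\begin{equation}\label{joined}
[uvw\,pq]>0\quad\hbox{and}\quad[uv\,pqr]>0
\end{equation}
for all pairs and triples of $U$ and of $P$. This notion is symmetric in $U$ and $P$. For a pair $e$ of rows and a pair $f$ of columns, the functional $[e\,f\,\cdot]$ is then positive on the rows before and after $e$, and on the columns before and after $f$.

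\begin{lemma}\label{cones}
(a) Let $e$ be a pair with $[e\,pqr]>0$. A functional that vanishes on $e$ and $q$ and is positive on $p$ and $r$ is a positive combination of $[e\,pq\,\cdot]$ and $[e\,qr\,\cdot]$.

Now let $(u,v,w)$ be joined with $(p,q,r)$. Let $h$ be a functional that vanishes on $v$ and is positive on $u,w,p,r$.

\noindent (b) If $h(q)=0$, then $h$ is a nonnegative combination of the four functionals $[e\,f\,\cdot]$ with $e\in\{uv,vw\}$ and $f\in\{pq,qr\}$.

\noindent (c) If $h(q)<0$, the same holds with $f\in\{pq,qr,pr\}$.
\end{lemma}

\begin{proof}
For (a), evaluate at $p$ and $r$. In (b), work modulo $v$ and $q$. The vectors $u,p,w,r$ span a cone over a quadrilateral, and the four functionals define its facets. In (c), work modulo $v$. The vectors $u,w,p,-q,r$ span a cone over a bipyramid with apexes $u,w$, and the six functionals define its facets. In both cases $h$ belongs to the dual cone.
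\end{proof}

\begin{lemma}\label{cut}
Assume the second inequality of (\ref{joined}). Assume also that, for every row and every column, some functional vanishes on both and is positive on the rest of $U\cup P$. Then, for each triple of rows, $P$ can be cut into two intervals, each joined with this triple.
\end{lemma}

\begin{proof}
Let $uvw$ be the triple. Call a pair $f$ an inversion if $[uvw\,f]<0$. In the linear relation between $u,v,w$ and three columns $p,q,r$, the coefficients of $u,v,w$ have signs $+,-,+$. Those of $p,q,r$ are
$$-[uvw\,qr],\qquad[uvw\,pr],\qquad-[uvw\,pq].$$
At least two of these three numbers are negative. Otherwise, a functional vanishing on $v$ and on a suitable column would be positive on the relation.

So if $pq$ is an inversion and $r>q$, then $pr$ is an inversion and $qr$ is not. It follows that no inversion starts at or after the end of another one. All inversions therefore straddle a common wall, and we cut there.
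\end{proof}

Let $U$ be joined with $P$, and let $p^-,p,p',p^+$ be consecutive columns. A vector $x$ \emph{lies in the gap $pp'$ along $U$} if, for every pair $e$ of $U$,
\begin{equation}\label{gap}
[e\,p^-p\,x]>0,\qquad[e\,pp'x]<0,\qquad[e\,p'p^+x]>0.
\end{equation}
By Lemma \ref{cones}(a), we then have
\begin{equation}\label{combination}
[e\,px\,\cdot]\in\R_{>0}[e\,p^-p\,\cdot]+\R_{>0}[e\,pp'\,\cdot],\qquad
[e\,xp'\,\cdot]\in\R_{>0}[e\,pp'\,\cdot]+\R_{>0}[e\,p'p^+\,\cdot].
\end{equation}
In particular, $U$ is joined with $(p,x,p')$.

\subsection{Two vectors in the same gap}

Let $U$ be joined with $(p,x,p')$, and let $y$ be another vector. For a pair $e$ of $U$, write $y\equiv\alpha p+\alpha'p'$ modulo $e$ and $x$. Explicitly,
$$\pi(e):=(\alpha,\alpha')=\frac{\big([e\,xp'y],\,[e\,pxy]\big)}{[e\,pxp']}.$$
We say that $x$ is \emph{hidden} at $e$ if both numerators are negative, and that $y$ is hidden if both are positive. The two other open quadrants of the plane, and their points, are called \emph{visible}. Exchanging $x$ and $y$ changes the sign of both numerators, so this vocabulary treats $x$ and $y$ alike.

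The \emph{path} of $U$ is the polygonal line through the points $\pi(e)$, where $e$ runs over the walls. Its \emph{step at $v$} goes from $\pi(uv)$ to $\pi(vw)$. A part of the path is \emph{monotone} if both coordinates increase along it, or both decrease. A monotone part cannot meet both visible quadrants. If its ends lie in the same quadrant, it stays there.

\begin{lemma}\label{path}
(a) On the step at $v$, both coordinates vary in the direction given by the sign of $[v\,pxp'y]$. This sign changes at most once along $U$. Hence the path consists of at most two monotone parts.

\noindent (b) At a visible point of the step at $v$, the coordinate $\alpha'$ has the sign of $[uvw\,xy]$.

\noindent (c) Suppose that $(u,v,w)$ is also joined with $(p,y,p')$. Suppose that there are two functionals, positive on $u,w,p,p'$ and nonnegative on $x,y$, which vanish on $\{v,x\}$ and on $\{v,y\}$ respectively. Then neither $x$ nor $y$ is hidden at both $uv$ and $vw$, and the step at $v$ contains a visible point.
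\end{lemma}

\begin{proof}
Put $G=[uvw\,x\,\cdot]$, so that $G(p)<0<G(p')$. The step lies on the line
$$\alpha G(p)+\alpha'G(p')=G(y).$$
This proves (b), and shows that the two coordinates vary in the same direction. The three-term Pl\"ucker relation gives
\begin{equation}\label{plucker}
\frac{[vw\,pxy]}{[vw\,pxp']}-\frac{[uv\,pxy]}{[uv\,pxp']}
=\frac{[uvw\,px]\,[v\,pxp'y]}{[uv\,pxp']\,[vw\,pxp']}.
\end{equation}
Modulo $p,x,p'$, the rows are sorted by angle within a half-plane. So $[v\,pxp'y]$ changes sign at most once, which proves (a). The first assertion of (c) follows from Lemma \ref{cones}(b). The second follows from the first, since the line above misses the origin.
\end{proof}

\subsection{Crossings are rare}

We say that $y$ \emph{crosses} $x$ at the wall $uv$ of $U$ if $\pi(e)$ lies in one visible quadrant for all pairs $e$ of rows $\le u$, and in the other one for all pairs of rows $\ge v$. In the next statement, the crossing vector may depend on the wall.

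\begin{proposition}\label{rare}
There are an absolute constant $K$ and numbers $N(k)$ with the following property. Let $U$, with at most $k$ rows, be joined with $P$. Call a gap \emph{exceptional} if some vector lies in it along an interval $U'$ of $U$ and is crossed at $K$ walls of $U'$. Then at most $N(k)$ gaps are exceptional.
\end{proposition}

\begin{proof}
Let $K$ be such that every $2$-colouring of the quadruples of a $K$-set has a monochromatic subset of size $53$. Suppose that there are very many exceptional gaps. By the pigeonhole principle, we may assume that they have the same $U'$ and the same $K$ walls.

Modulo two rows, the columns form a convex polygon. Hence, for four given rows, the sign of their determinant with a column changes at most twice along $P$. We shrink $P$ to an interval on which all these signs are constant, and which still has very many exceptional gaps. Among the right ends of the $K$ walls, choose $t_1,\dots,t_{53}$ whose quadruples all have the same sign. Each of our gaps then contains a vector that is crossed at every wall $e_j=t_jt_{j+1}$ of this subsequence.

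Let $f_l=p_lp_{l+1}$ be the walls of $P$. For a pair $f$, put
$$\Delta_j(f)=[t_{j-1}t_jt_{j+1}\,f],\qquad\varphi_j(f)=\Delta_{j+1}(f)/\Delta_j(f).$$
By the Pl\"ucker relation, $\varphi_j(f_l)-\varphi_j(f_{l-1})$ has the sign of $[t_{j-1}t_jt_{j+1}t_{j+2}\,p_l]$. So the sequences $l\mapsto\varphi_j(f_l)$ are monotone, all in the same direction.

We claim that, if $f_l$ is one of our gaps, then among any five consecutive indices in $\{2,\dots,51\}$ there is one with
\begin{equation}\label{bend}
\big|\log\varphi_j(f_{l+1})-\log\varphi_j(f_{l-1})\big|>1/6.
\end{equation}
Suppose that this fails on a set $J$ of five consecutive indices. Write $f_l=pp'$, let $x$ be the vector in this gap, and put
$$G_j=[t_{j-1}t_jt_{j+1}\,x\,\cdot]/\Delta_j(xp'),\qquad g_j=\Delta_j(px)/\Delta_j(xp')>0.$$
By (\ref{combination}) with $e=e_j$, both $\varphi_j(px)$ and $\varphi_j(xp')$ lie between $\varphi_j(f_{l-1})$ and $\varphi_j(f_{l+1})$. Therefore $|\log(g_{j+1}/g_j)|\le1/6$ for $j\in J$.

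For $i\in J$, let $y_i$ cross $x$ at $e_i$. If $(\alpha,\alpha')$ is the point $\pi(e_j)$ for $y_i$, then
$$G_j(y_i)=\alpha'-\alpha g_j,\qquad G_{j+1}(y_i)=\alpha'-\alpha g_{j+1}.$$
For $j\ne i$ we have $\alpha\alpha'<0$, so both numbers have the sign of $\alpha'$. If moreover $j\in J$, their ratio is between $\exp(-1/6)$ and $\exp(1/6)$. Taking $j=i\pm1$, we see that $G_i(y_i)$ and $G_{i+1}(y_i)$ have opposite signs. With $D_j=G_{j+1}-G_j$, a geometric sum gives
$$\sum_{j\in J\setminus\{i\}}|D_j(y_i)|\le\big(\exp(2/3)-1\big)\big(|G_i(y_i)|+|G_{i+1}(y_i)|\big)<|D_i(y_i)|.$$
The matrix $(D_j(y_i))_{i,j\in J}$ is diagonally dominant, so the five functionals $D_j$ are independent. But they all vanish at $x$. This contradiction proves (\ref{bend}).

Choose eleven walls $f$ of $P$ such that $108$ pairwise non-adjacent exceptional gaps lie between any two of them. Consider the positive $11\times11$ matrix $(\Delta_j(f))$, with $j=2,7,\dots,52$. By monotonicity and (\ref{bend}), after possibly reversing its columns, every $2\times2$ submatrix has a diagonal product at least $\exp(18)$ times its antidiagonal product. In the expansion of the determinant, the diagonal term thus exceeds every other term by a factor $\exp(18)>11!$. So the matrix is nonsingular. But it comes from the pairing of $\bigwedge^3\R^5$ with $\bigwedge^2\R^5$, and has rank at most $10$.
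\end{proof}

\section{Edge-disjoint triangles}\label{sec3}

\subsection{Extremal families}

Pulling the vertices of a polytope makes it simplicial and preserves its triangular faces \cite[Section 5.2]{Grunbaum}. After a further small perturbation, the vertices form, in homogeneous coordinates, a set $V\subset\R^5$ in general position. For each $T\in\T$ we fix a functional $z_T$ that vanishes on $T$ and is positive on the rest of $V$.

Suppose that Theorem \ref{triangles} fails for some $\eps\in(0,1/2)$, and put $\theta=1/2+\eps$. There is then a sequence of instances in which
$$\rho=|\T|/(|A||B||C|)^\theta\longrightarrow\infty.$$
In each instance, replace $A,B,C$ by subsets that maximize this ratio, keeping the triangles they span. Edge-disjointness gives $|\T|\le|A|\min(|B|,|C|)$, so $|A|\ge\rho^2$. The same holds for $B$ and $C$.

The \emph{mass} $\mu$ of a set of triangles is its proportion in $\T$. The \emph{density} $d$ of a subset of $A$, $B$ or $C$ is its proportion in that class. By maximality, for $X\subset A$ and $Y\subset B$,
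\begin{equation}\label{spread}
\mu\{abc:\ a\in X,\ b\in Y\}\le(d(X)d(Y))^\theta,
\end{equation}
and likewise for the other pairs of classes. Taking $X=A\setminus\{a\}$ and $Y=B$ shows that the triangles through $a$ have mass at least $1/(2|A|)$. So, for a subset $X$ of any class,
\begin{equation}\label{degree}
d(X)/2\le\mu\{T:\ T\hbox{ meets }X\}\le d(X)^{1/2}.
\end{equation}

We fix a non-principal ultrafilter on the sequence of instances, and all statements are meant for almost every instance. A \emph{constant} does not depend on the instance. A set is \emph{large} if its mass or density is at least a positive constant. If a large set is divided into a constant number of parts, one of them is large.

\begin{lemma}\label{expand}
The following holds for any two of the three classes.

\noindent (a) Let the sets $X_i\subset A$ be disjoint, of density at most $1/t$. Let the sets $Y_i\subset B$ cover each point at most $s$ times. The triangles with $(a,b)\in\bigcup X_i\times Y_i$ have mass at most $t^{-\eps}\sqrt s$.

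\noindent (b) Let a linear map to $\R^2$ send $A\cup B$ to pairwise independent vectors, and let $\sigma>0$ be a constant. There are constantly many lines through the origin, avoiding these vectors, such that the triangles for which $a$ and $b$ fall in the same double wedge have mass at most $\sigma$.
\end{lemma}

\begin{proof}
By (\ref{spread}), the mass in (a) is at most $t^{-\eps}\sum_i\sqrt{d(X_i)d(Y_i)}$. We conclude by the Cauchy--Schwarz inequality. For (b), choose $O(t)$ double wedges that each contain a proportion at most $1/t$ of $A$, and apply (a) with $s=1$.
\end{proof}

\subsection{Auxiliary columns}

A \emph{system} consists of a large set $R\subset A$ of rows, a constant number of columns $q_1,\dots,q_M\in\R^5$ in general position with $V$, and, for some of the indices $l$, a set $W_l$ of triangles meeting $R$. The sets $W_l$ are called \emph{windows}. We require three conditions.
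\begin{itemize}
\item[(S1)] For every row and every column, some functional vanishes on both and is positive on the other columns and on the rest of $V$.
\item[(S2)] For $T\in W_l$, the functional $z_T$ is negative on $q_l$ and positive on the other columns.
\item[(S3)] Every window contains at least a positive constant proportion of the triangles through each row.
\end{itemize}
A \emph{subsystem} is obtained by shrinking $R$ and the windows, and possibly by discarding windows.

Two operations will be used freely. If rows and triangles are coloured with constantly many colours, there is a subsystem, with no window discarded, in which $R$ and each window are monochromatic. To see this, choose the most frequent colour for each row and window, and then the most frequent outcome among the rows. By (\ref{degree}), we can also remove any set of triangles whose mass is a sufficiently small constant.

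\begin{proposition}\label{exist}
After possibly exchanging $A$ and $C$, there is a large set $\T^*\subset\T$ with the following property. For every large $F\subset\T^*$ and every $M$, there is a system with $M$ windows contained in $F$.
\end{proposition}

\begin{proof}
By Lemma \ref{expand}(b), there are a linear hyperplane $H$ and a large set $F_0$ of triangles $T=abc$ whose edge $ac$ crosses $H$, at a point $w_T$. We have $z_T(w_T)=0$. By edge-disjointness, $z_{T'}(w_T)>0$ for $T'\ne T$.

It suffices to show that every large $F\subset F_0$ contains a system with $M$ windows, with rows in $A$ or with rows in $C$. Indeed, if $F_0$ fails the proposition for $A$, some large $F_1\subset F_0$ contains no system with $M_1$ windows and rows in $A$. Then $F_1$ satisfies the proposition for $C$.

Let $r$ be a large constant, and put $W(q)=\{T\in F:\ z_T(q)<0\}$. By the $\eps$-net theorem for half-spaces \cite{HW}, there is a set $S\subset F$ of $r$ triangles such that every $W(q)$ disjoint from $S$ has mass $O(\log r/r)$. Take a simplicial cone of $H$ containing all the $w_T$ in its interior, and intersect it with the half-spaces $z_T\ge0$, $T\in S$. This gives a cone over a $3$-polytope, with $O(r)$ extreme rays. For $T\in F\setminus S$, the point $w_T$ is interior to this cone. So $z_T$ is negative on the generator $q(T)$ of some extreme ray.

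Fix $\delta>0$. Call $T$ \emph{heavy at $a$} if $W(q(T))$ contains a proportion at least $\delta$ of the triangles through its vertex $a$, and define \emph{heavy at $c$} in the same way. For a given extreme ray, the vertices concerned have density $O(\log r/(\delta r))$, by (\ref{degree}). By (\ref{spread}), the triangles that are heavy at both $a$ and $c$ have mass
$$O\big(r\,(\log r/(\delta r))^{2\theta}\big),$$
which tends to $0$ as $r$ grows.

Let $\mu(F)\ge6\eta$, with $\eta$ a positive constant. Take $\delta=\eta/(2(M+1)^2)$, and then $r$ large. We may assume that the triangles of $F\setminus S$ that are not heavy at $a$, which we call light, have mass at least $2\eta$. By (\ref{degree}), a large set of points $a$ have a proportion at least $\eta$ of light triangles.

For such a point, draw independently light triangles $T_0,\dots,T_M$ through it. With probability at least $1/2$, we have $T_l\notin W(q(T_{l'}))$ for all $l\ne l'$. There are constantly many possible tuples $(q(T_l))_l$. So, for one tuple $(q_0,\dots,q_M)$ and a large set of rows, the sets
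$$W_l=W(q_l)\setminus\bigcup_{l'\ne l}W(q_{l'})$$
satisfy (S3). Add to each $q_l$ a small generic vector on which all the $z_T$ are positive. This gives (S2) and general position.

Finally, discard $q_0$ and $W_0$. If $T\in W_l$ and $T'\in W_0$ pass through a row $a$, they have no other common vertex. The positive combination of $z_T$ and $z_{T'}$ that vanishes on $q_l$ satisfies (S1).
\end{proof}

A system is \emph{ordered} if $R$ carries a linear order such that $[uv\,qq'q'']>0$ for all pairs of rows and all triples of columns.

\begin{proposition}\label{order}
For every $L$, a system with sufficiently many windows has, after discarding and renumbering columns, an ordered subsystem with $L$ windows.
\end{proposition}

\begin{proof}
We apply Section \ref{sec2} with rows and columns exchanged. Keep only the $M$ columns that have a window, and let $n$ be large in terms of $M$.

By Ramsey's theorem, every sufficiently big set of rows contains a sequence $a_1,\dots,a_n$ that is homogeneous in the following sense. The sign of a determinant made of some of these rows, in order, and of given columns does not depend on the choice of the rows. Keep at least $M/2$ columns $q$ for which $[a_1a_2a_3a_4\,q]$ has the same sign. Modulo $a_1,a_2,a_3$ they lie in an open half-plane. So they can be arranged in a sequence $Q$ with $[aa'a''qq']>0$ for all triples of the $a_i$ and all pairs of $Q$. By Lemma \ref{cut}, each triple of $Q$ is joined with half of the $a_i$. By homogeneity it is joined with all of them.

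By averaging, a positive constant proportion of all $n$-tuples of rows are joined with one and the same sequence $Q$. Fix the terms of odd index so that the proportion of completions is still a positive constant. Each gap of the fixed sequence then contains, along $Q$, a large set of rows. By Proposition \ref{rare}, one of these gaps, say $pp'$, is not exceptional.

Let $Q'$ be $Q$ without its two ends. Each row in the gap is crossed at fewer than $K$ walls of $Q'$. So there is an interval $I$ of $L$ columns, avoiding the first two and the last two terms of $Q'$, and a large set $R'$ of rows in the gap that are crossed at no wall of $I$.

Let $x,y\in R'$. We show that $[xy\,qq'q'']$ has the same sign for all triples of $I$. By (S1), Lemma \ref{path}(c) applies to all triples of $Q$. Lemma \ref{path}(a) splits $Q'$ into two intervals, on each of which the steps have a constant direction. Let $e$ be a pair inside one of them. If $x$ or $y$ were hidden at $e$, then by monotonicity it would also be hidden at a pair of $Q$ just before or just after $e$. This is excluded by Lemma \ref{path}(c). So $\pi(e)$ is visible. By Lemma \ref{path}(b), its quadrant depends only on the interval.

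If $I$ lies in one of the two intervals, Lemma \ref{path}(b) gives the claim. Otherwise the two quadrants coincide, since $y$ does not cross $x$ in $I$. Consider then the sequence formed by the first two terms of $Q'$, a triple of $I$, and the last two terms of $Q'$. Its path starts and ends in this quadrant and has at most two monotone parts. So it avoids the other visible quadrant, and parts (b) and (c) of Lemma \ref{path} give the claim.

Put $x<y$ when the common sign is positive. This is a linear order, because $R'$ lies in the half-plane $[p\,\cdot\,qq'q'']>0$ modulo $q,q',q''$.
\end{proof}

\subsection{Choice of a scale}

In an ordered system, put $Q_l=(q_{l-2},q_{l-1},q_l,q_{l+1},q_{l+2})$. By \emph{gap $l$} we mean the gap $q_{l-1}q_{l+1}$ of $Q_l\setminus\{q_l\}$. By Lemma \ref{cut}, any $s$ rows are joined with $Q_l$ for all but $4s^3$ values of $l$.

\begin{proposition}\label{scale}
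There is an integer $k=k(\eps)$ with the following property. Let $X$ be $B$ or $C$, let $L$ be given, and consider an ordered system with sufficiently many windows. Then there are rows $y_0<\dots<y_k$, called \emph{references}, a wall of this sequence, called the \emph{slot}, and a subsystem with the same columns and $L$ windows, whose rows all lie inside the slot.

If $x\in X$ is a vertex of a triangle in a window $W_l$ of the subsystem, there are intervals $U^\circ\subset U$ of references, both containing the slot, such that:
\begin{itemize}
\item[(i)] if a set of rows contains the references and is joined with $Q_l$, then $x$ lies in gap $l$ along the part of this set between the ends of $U$;
\item[(ii)] for every other $y\in B\cup C$, there are a wall of $U$ before $U^\circ$ and a wall of $U$ after $U^\circ$ at which $x$ is not hidden by $y$;
\item[(iii)] no vector of $B\cup C$ crosses $x$ at the slot, regarded as a wall of $U^\circ$.
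\end{itemize}
\end{proposition}

\begin{proof}
Put $K_0=16(K+14)$, and choose $k$ with $k^{\eps/2}\ge2K_0$. Let $D$ be a large constant and $t=k^D$. Cut $R$ at $t+1$ equally spaced rows, which are no longer used as vertices of triangles. The $t$ resulting intervals are the leaves of a $k$-ary tree of depth $D$. Each internal node has $k+1$ references and $k$ slots, one for each child.

Call $l$ \emph{bad for a node} if $Q_l$ is undefined, if the references are not joined with $Q_l$, or if gap $l$ is exceptional for them. Call $l$ \emph{bad for a row} at a given level if it is bad for the node containing the row, or if the references together with the row are not joined with $Q_l$. For each row and level, the number of bad indices is at most a function $N'(k)$. Indeed, Lemma \ref{cut} divides the columns into at most $(k+1)^3$ intervals joined with the references. We apply Proposition \ref{rare} to each interval, after deleting every third column in each of the three possible ways.

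\medskip
\noindent\emph{Runs.} Fix a node, a window $W_l$ with $l$ not bad for it, and $x\in X$. Consider the five pairs
$$f_1=q_{l-2}q_{l-1},\quad f_2=q_{l-1}q_l,\quad f_3=q_lq_{l+1},\quad f_4=q_{l+1}q_{l+2},\quad f_0=q_{l-1}q_{l+1}.$$
Each number $[e\,f_i\,x]$ is, up to a positive factor, a coordinate of the path defined by a triple of $Q_l$ and by $x$. By Lemma \ref{path}(a), the slots split into at most $16$ \emph{runs}, on each of which these five coordinates are monotone and of constant sign.

For a given run, let $U$ consist of its references except the first and the last. Add further rows, so that the whole set is still joined with $Q_l$. Let $e$ be any pair between the ends of $U$. By Lemma \ref{path}(a), the coordinates are still monotone along the sequence made of the first wall of the run, the pair $e$, and the last wall. So $[e\,f_i\,x]$ has the same sign $s_i$ as on the run.

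Call a slot \emph{active} if it is not among the first two or the last two of its run, and if it contains a row $a$ with two properties: a triangle $T\in W_l$ passes through $a$ and $x$, and the references together with $a$ are joined with $Q_l$.

\medskip
\noindent\emph{A run with an active slot satisfies (i).} Apply Lemma \ref{cones} to $a$ and its two neighbouring references. Since $z_T(x)=0$, part (c) shows that one of $s_0,s_2,s_3$ is negative. By part (b) and (S1), $s_1<0$ implies $s_0,s_2>0$, and $s_4<0$ implies $s_0,s_3>0$. By part (a), $s_0,s_1>0$ implies $s_2>0$, and $s_0,s_4>0$ implies $s_3>0$. Hence $s_0>0$ would force $s_2,s_3>0$, which is impossible. So $s_0<0$, and then $s_1,s_4>0$. This is (\ref{gap}).

\medskip
\noindent\emph{Property (ii).} Let $y_{i-1}y_i$ be an active slot, with row $a$ and triangle $T$. Suppose that $y$ hides $x$ at this wall and at the two adjacent walls. Let $f$ be $q_{l-1}x$ or $xq_{l+1}$. By Lemma \ref{cones}(a), the functionals $[y_{i-1}a\,f\,\cdot]$ and $[a\,y_i\,f\,\cdot]$ are positive combinations of the corresponding functionals of these walls. So $y$ hides $x$ at both $y_{i-1}a$ and $ay_i$. This contradicts Lemma \ref{cones}(b) for $h=z_T$.

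Let $i^-$ and $i^+$ be the indices of the first and last active slots of the run. Then (ii) holds with $U^\circ=(y_{i^-+1},\dots,y_{i^+-2})$.

\medskip
\noindent\emph{Special slots.} In each run, we declare the following slots \emph{special} for $x$ and $l$: the first two and the last two; those within distance $2$ of $i^-$ or $i^+$; and the walls of $U^\circ$ at which $x$ is crossed. Gap $l$ is not exceptional, so at most $K_0$ slots of the node are special. If $l$ is bad for the node, no slot is special. An active slot that is not special satisfies (i), (ii) and (iii).

A level is \emph{free} for a triangle of $W_l$ if, at this level, its row lies in a slot that is not special for its vertex $x$ and for $l$. Given $x$ and $l$, the number of leaves with fewer than $\eps D$ free levels is at most
$$2^DK_0^Dk^{\eps D}\le t^{3\eps/2}.$$
By Lemma \ref{expand}(a), the triangles of $W_l$ with fewer than $\eps D$ free levels have mass at most $t^{-\eps/4}$. For large $D$ we can remove them.

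Pass to a subsystem in which all rows lie in the same leaf and have the same bad indices at each level, and in which the triangles of each window have the same free levels. If there are $L'$ windows, some level is free for at least $\eps L'$ of them. At most $N'(k)$ of these are bad at that level. For the other ones, the slot is active and not special. It suffices to take $L'\ge(L+N'(k))/\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{triangles}}

Put $L_0=4(2k+5)^3+9$. Each of the preceding propositions only requires sufficiently many windows, so they can be applied one after the other.

\medskip
\noindent\emph{The coarse system.} Take an ordered system in $\T^*$. Apply Proposition \ref{scale} first to $B$ and then to $C$, ending with $L_0$ windows. We call the two sets of references \emph{outer} and \emph{inner}. The inner references lie in the outer slot, and the remaining rows lie in the inner slot.

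For each window $W_l$ and each pair $e$ of inner references, apply Lemma \ref{expand}(b) to $B$ and $C$, once modulo $e$ and $q_{l-1}$, and once modulo $e$ and $q_{l+1}$. When $b$ and $c$ lie in different double wedges, their sectors determine the sign of their determinant. So we may pass to a subsystem in which
\begin{equation}\label{same}
\hbox{the signs of }[e\,q_{l-1}\,bc]\hbox{ and }[e\,q_{l+1}\,bc]\hbox{ do not depend on }b,c.
\end{equation}
Here $b\in B$ and $c\in C$ are vertices of any two triangles of $W_l$, equal or not.

\medskip
\noindent\emph{The fine systems.} Treat the windows $W_l$ in turn. The triangles of $W_l$ through the current rows form a large subset of $\T^*$. By Propositions \ref{exist} and \ref{order}, this subset contains an ordered system, with its own columns and its own order. Apply Proposition \ref{scale} to it, for $B$ and then for $C$, ending with $L_0$ windows. Its rows become the current rows.

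At the end, a large set of rows belongs to all these systems. By repeated use of the Erd\H{o}s--Szekeres theorem, it contains rows $u<a<v$ such that $a$ is between $u$ and $v$ in each of the fine orders as well. By the choice of $L_0$, there is a coarse window $W_l$ such that $u,a,v$, together with the outer and inner references, are joined with $Q_l$. We fix it.

In the fine system of $W_l$, consider the cuts given by Lemma \ref{cut} for all triples among $u,a,v$ and the fine references. At least nine fine windows have their five columns undivided by these cuts. Three of them have pairwise non-adjacent indices and lie on the same side of the cut of $\{u,a,v\}$. Take a triangle through $a$ in each of the three, in order. Let $b^-$ be the $B$-vertex of the first, $c$ the $C$-vertex of the second, and $b^+$ the $B$-vertex of the third.

Modulo $u,a,v$, the fine columns on this side of the cut are sorted by angle within a half-plane. By (i), each of $b^-,c,b^+$ lies between the two columns of its gap. So $c$ lies between $b^-$ and $b^+$, and
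\begin{equation}\label{opposite}
[uav\,b^-c]\ \hbox{ and }\ [uav\,b^+c]\ \hbox{ have opposite signs.}
\end{equation}

\medskip
\noindent\emph{A forced crossing.} We return to the coarse gap $l$. For $b\in\{b^-,b^+\}$, consider the path defined by $(p,x,p')=(q_{l-1},b,q_{l+1})$ and $y=c$. Its rows are the outer interval $U$ of $b$, the inner references, and $u,a,v$. By (i), these rows are joined with $(p,b,p')$, and $(u,a,v)$ is joined with $(p,c,p')$.

The triangles through $ab$ and $ac$ belong to $W_l$, so their functionals satisfy the hypothesis of Lemma \ref{path}(c). The step at $a$ thus contains a visible point $\pi^*$. By (\ref{opposite}) and Lemma \ref{path}(b), we can place $\pi^*$ in either visible quadrant by choosing $b$. By (\ref{same}), this choice does not affect the quadrant of any pair of inner references.

Let $e^-$ and $e^+$ be the inner walls given by (ii) for $c$, so that $c$ is hidden at neither. We claim that $\pi(e^-)$ and $\pi(e^+)$ lie in opposite visible quadrants. If not, some coordinate is negative at both. Choose $b$ so that this coordinate is positive at $\pi^*$; the other coordinate is then negative at $\pi^*$. The path first increases and then decreases, and it turns between $e^-$ and $e^+$. If $\pi^*$ is on the increasing part, both coordinates are negative at $e^-$, and hence at all earlier walls. If $\pi^*$ is on the decreasing part, the same holds at $e^+$ and at all later walls. Either way, $b$ is hidden at all walls of its outer interval on one side of the slot. This contradicts (ii) for $b$, and proves the claim.

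Now let $e$ be a pair in the interval $U^\circ$ of $c$, before the slot. Delete rows so that $e$ becomes a wall. Choose $b$ so that $\pi^*$ is in the quadrant of $\pi(e^-)$. The path is not monotone from $\pi^*$ to $\pi(e^+)$, so it is monotone from $\pi(e^-)$ to $\pi^*$. Hence $\pi(e)$ lies in the quadrant of $\pi(e^-)$. In the same way, every pair of $U^\circ$ after the slot lies in the quadrant of $\pi(e^+)$. By (\ref{same}), both conclusions hold for both choices of $b$. So $b^-$ crosses $c$ at the inner slot, contrary to (iii). \qed

\section{Degenerate vertices}\label{sec4}

\subsection{Proof of Theorem \ref{main}}

Intersecting $\Pi$ with a large simplex adds at most five facets and keeps all the vertices. So we may assume that $\Pi$ is bounded, and pass to the polar polytope $P$, which has $m$ vertices. Degenerate vertices of $\Pi$ become facets of $P$ that are not simplices. In (B), the polytope $P$ is simplicial. A $2$-face of $\Pi$ with $s$ sides becomes an edge of degree $s$, that is, an edge contained in $s$ facets.

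Triangulate the boundary of $P$ by pulling the vertices. The result is the boundary complex of a simplicial polytope. Take a maximal family of edge-disjoint triangles in it, and let $E$ be the set of their edges. Every triangle of the complex has an edge in $E$. A random partition of the vertices into three classes separates the vertices of a given triangle with probability $2/9$. So Theorem \ref{triangles}, with $\eps/3$ in place of $\eps$, gives
$$|E|=O(m^{3/2+\eps}).$$

\begin{lemma}\label{fork}
At most $12|E|$ facets of $P$ contain two edges of $E$ with a common endpoint.
\end{lemma}

\begin{proof}
Fix the endpoint $a$. For each facet containing two edges of $E$ at $a$, join the directions of these edges by an arc inside the corresponding face of the vertex figure at $a$. We obtain a planar multigraph on the $\deg_E(a)$ directions. Three vertices of $P$ are affinely independent, so they lie on at most two common facets. The multiplicities are therefore at most $2$, and there are at most $6\deg_E(a)$ arcs. Summing over $a$ gives the result.
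\end{proof}

\begin{proof}[Proof of (A)]
A facet that is not a simplex contains two tetrahedra $abcu$ and $abcv$ of the triangulation. We may assume that $bc\in E$. If the edges of $E$ in this facet were pairwise disjoint, the triangles $abu$ and $abv$ would force $au\in E$ and $av\in E$, a contradiction. So the facet is counted by Lemma \ref{fork}.
\end{proof}

\begin{proof}[Proof of (B)]
Let $ab\notin E$ have degree $3$. Each of the three vertices of its link is joined to $a$ or to $b$ by an edge of $E$. Two of them are joined to the same endpoint, so $ab$ lies in a facet counted by Lemma \ref{fork}. There are thus $O(|E|)$ edges of degree $3$.

Let $n_1$ and $n_3$ be the numbers of edges and facets of $P$. Euler's relation gives $n_3=n_1-m$. Every tetrahedron has at least two edges in $E$, and hence at most four edges outside $E$. Therefore
$$\sum_{e\notin E}(\deg e-4)\le4n_3-4(n_1-|E|)\le4|E|.$$
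The negative terms of this sum add up to $-O(|E|)$. So only $O(|E|)$ edges have degree greater than $4$.
\end{proof}

\subsection{Balls and Voronoi diagrams}

\begin{corollary}
Let $\eps>0$.

\noindent (a) For $p+q$ balls in $\R^4$, each full-dimensional polyhedron $\Pi_j$ of the covering test of \cite{Runge} has $O((p+q)^{3/2+\eps})$ vertices that lie on more than four facets.

\noindent (b) The power diagram of $m$ balls in $\R^3$ has $O(m^{3/2+\eps})$ vertices incident to more than four three-dimensional cells. In particular, the Voronoi diagram of $m$ points in $\R^3$ has $O(m^{3/2+\eps})$ vertices with five or more nearest points.
\end{corollary}

\begin{proof}
The polyhedron $\Pi_j$ is defined by fewer than $p+q$ inequalities. The power diagram of balls with centers $c_i$ and radii $r_i$ is the projection of the boundary of
$$\{(x,z)\in\R^3\times\R:\ z\ge2\langle c_i,x\rangle-\|c_i\|^2+r_i^2\ \hbox{ for all }i\},$$
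and its three-dimensional cells correspond to the facets \cite{Aurenhammer}. Theorem \ref{main}(A) applies in both cases.
\end{proof}

\section*{Conclusion}

Together with the examples of \cite{NSW}, our results show that the largest number of degenerate vertices of a four-dimensional polyhedron with $m$ facets is $m^{3/2+o(1)}$. The same holds for the non-quadrilateral $2$-faces of a simple $4$-polytope. Degeneracy therefore affects a vanishing share of the vertices as soon as their number exceeds $m^{3/2+\eps}$ for a fixed $\eps>0$. We do not know whether the factor $m^{o(1)}$ can be removed, nor what the exact exponent is in higher even dimensions.

\begin{thebibliography}{99}

\bibitem{Aurenhammer} F. Aurenhammer, \emph{Power diagrams: properties, algorithms and applications}, SIAM J. Comput. 16 (1987), 78--96.

\bibitem{AF} D. Avis and K. Fukuda, \emph{A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra}, Discrete Comput. Geom. 8 (1992), 295--313.

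\bibitem{CS} K. L. Clarkson and P. W. Shor, \emph{Applications of random sampling in computational geometry, II}, Discrete Comput. Geom. 4 (1989), 387--421.

\bibitem{Erickson} J. Erickson, \emph{New lower bounds for convex hull problems in odd dimensions}, SIAM J. Comput. 28 (1999), 1198--1214.

\bibitem{Grunbaum} B. Gr\"unbaum, \emph{Convex Polytopes}, 2nd ed., Springer, 2003.

\bibitem{HW} D. Haussler and E. Welzl, \emph{$\eps$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987), 127--151.

\bibitem{JZ} M. Joswig and G. M. Ziegler, \emph{Neighborly cubical polytopes}, Discrete Comput. Geom. 24 (2000), 325--344.

\bibitem{KV} O. M. Katkova and A. M. Vishnyakova, \emph{On sufficient conditions for the total positivity and for the multiple positivity of matrices}, Linear Algebra Appl. 416 (2006), 1083--1097.

\bibitem{McMullen} P. McMullen, \emph{The maximum numbers of faces of a convex polytope}, Mathematika 17 (1970), 179--184.

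\bibitem{NSW} E. Nevo, F. Santos and S. Wilson, \emph{Many triangulated odd-dimensional spheres}, Math. Ann. 364 (2016), 737--762. Theorem numbers refer to arXiv:1408.3501.

\bibitem{Runge} V. Runge, \emph{Is a finite intersection of balls covered by a finite union of balls in Euclidean spaces?}, arXiv:1804.06699 (2018).

\end{thebibliography}
\end{document}
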